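# Optimal Augmentation-Aware Error Bounds for Self-Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive encoders are trained on augmented views and then used on original images. Cui, Wen and Wang (2025) bound the resulting supervised risk through the InfoNCE risk plus $D_{\min}+5D_{\max}$, where $D_{\min}$ is the minimum same-class distance and $D_{\max}$ is the maximum same-image distance. We determine the optimal form of their inequality: the remainder $\alpha D_{\min}+\beta D_{\max}$ is always valid if and only if $\alpha\ge1$ and $\beta\ge3+e^{-2}$. For balanced classes we also improve its order. The excess risk of the full classification task is bounded by the excess InfoNCE risk and the *squared* distances, with absolute constants, for any numbers of classes and negatives. A matching converse holds for every encoder. Finally, at inverse temperature $\lambda\to\infty$, the optimal coefficient of $D_{\max}$ is asymptotic to $\sqrt{\lambda/(2e)}\,e^{\lambda/4}$.

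## 1 Introduction

Contrastive learning obtains useful representations without labels by matching two augmented views of one image against views of other images (Chen et al., 2020). Its performance depends strongly on the augmentations, and a theory of it should quantify this dependence.

One line of theory compares the contrastive and supervised risks when positive samples are independent given their class (Arora et al., 2019; Ash et al., 2022; Bao et al., 2022). A second line removes this assumption and pays a remainder that measures the spread of each class (Wang et al., 2022; Zhang et al., 2025; Wang et al., 2026). Both evaluate the classifier on the distribution that supplies the contrastive anchors.

Cui et al. (2025) train on augmented images and evaluate on original ones. Their remainder consists of two distances, which respond in opposite ways to augmentation strength. The trade-off that the bound predicts therefore depends on the weights and the powers of these distances. This paper determines both.

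- **Optimal coefficients.** We identify all valid coefficient pairs. The best is $(1,\,3+e^{-2})$, in place of $(1,5)$, and it requires no new assumption.
- **Optimal order.** For balanced classes, we bound the excess risk of the full $C$-way task with a remainder that is quadratic in the distances. The bound has no collision factor, works with a single negative, and has a converse for every encoder.
- **Temperature.** We determine the optimal coefficient of $D_{\max}$ within a factor of two at every inverse temperature $\lambda\ge1$, and within a factor $1+o(1)$ as $\lambda\to\infty$.

Section 2 states the bounds and the steps leading to them, and Section 3 compares them with earlier results. Section 4 treats temperature, Section 5 gives the extremal examples, and Section 6 concludes. Further related work and the proofs are in Appendices A and B.

## 2 Theoretical Framework

### 2.1 Mathematical Formulations

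**Notation.** We use the model of Cui et al. (2025). A class $c\in[C]$, with $C\ge2$, is drawn from a prior with smallest mass $\pi_{\min}>0$. An image is drawn as $\bar x\sim\rho_c$. Augmentations $a,a^+$ are drawn independently from a distribution $\mathrm P_A$ on a set $\mathcal A$. As in their proofs, the encoder $f$ takes values in the unit sphere of $\mathbb R^d$, and $\mathrm{Id}\in\mathcal A$. All quantities are assumed measurable. Write

$$u=f(\bar x),\qquad z=f(a(\bar x)),\qquad z^+=f(a^+(\bar x)),\qquad \mu_c=\mathbb E[u\mid c].$$

Subscripts $0,\dots,K$ denote independent copies of $(c,u,z,z^+)$, where $K\ge1$.

**Unsupervised contrastive learning.** The InfoNCE risk is

$$\mathcal R^{\rm un}=\mathbb E\log\Big(1+\sum_{k=1}^Ke^{z_0^\top(z_k-z_0^+)}\Big).$$

**Downstream supervised classification.** The risks of the mean classifier against $K$ sampled classes and against all classes are

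$$\bar{\mathcal R}^{\rm sup}=\mathbb E\log\Big(1+\sum_{k=1}^Ke^{u_0^\top(\mu_{c_k}-\mu_{c_0})}\Big),\qquad \mathcal R^{\rm sup}=\mathbb E\log\sum_{j=1}^Ce^{u^\top(\mu_j-\mu_c)}.$$

Let $\mathrm{Col}=\#\{k\ge1:c_k=c_0\}$ and $\tau_K=\mathrm P(\mathrm{Col}\ne0)$. Let $\mathcal R^{\rm sup}_K$ be the expectation defining $\bar{\mathcal R}^{\rm sup}$, conditioned on $\mathrm{Col}=0$.

**Augmentation distances.** Given $c$, draw a second image $\bar x'\sim\rho_c$ independently, and put

$$\Delta=\inf_{a'\in\mathcal A}\|z-f(a'(\bar x'))\|,\qquad \delta(\bar x)=\sup_{a',a''\in\mathcal A}\|f(a'(\bar x))-f(a''(\bar x))\|.$$

The distances of Cui et al. are $D_{\min}=\mathbb E\Delta$ and $D_{\max}=\mathbb E\delta$. Their root-mean-square versions are $\tilde D_{\min}=(\mathbb E\Delta^2)^{1/2}$ and $\tilde D_{\max}=(\mathbb E\delta^2)^{1/2}$.

### 2.2 Optimal Augmentation-Aware Error Bounds

The main theorem of Cui et al. rests on the case $(\alpha,\beta)=(1,5)$ of the inequality

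$$\bar{\mathcal R}^{\rm sup}\le\mathcal R^{\rm un}+\alpha D_{\min}+\beta D_{\max}.\tag{1}$$

Call $(\alpha,\beta)$ *valid* if (1) holds for all $K,C,d$, all data and augmentation distributions, and all encoders.

**Theorem 2.1 (Optimal Error Bound).** *The pair $(\alpha,\beta)$ is valid if and only if*

$$\alpha\ge1\qquad\text{and}\qquad\beta\ge\beta_*:=3+e^{-2}=3.135\ldots$$

Routine steps turn this into bounds for the other two supervised risks.

**Corollary 2.2.** *For every encoder,*

$$\mathcal R_K^{\rm sup}\le\frac{1}{1-\tau_K}\Big[\mathcal R^{\rm un}-\mathbb E\log(1+\mathrm{Col})+D_{\min}+\beta_*D_{\max}\Big],\tag{2}$$

$$\mathcal R^{\rm sup}\le\mathcal R^{\rm un}+\log\frac{K+e^2}{\pi_{\min}(K+1)^2}+D_{\min}+\beta_*D_{\max}.\tag{3}$$

The order of the remainder improves when each risk is measured from its value at a regular simplex. Suppose the classes are balanced, that is, equally likely. Let $G_{ii}=1$ and $G_{ij}=-1/(C-1)$ for $i\ne j$. An encoder that sends all views of each class to one vertex of the simplex has risks

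$$\mathcal R_*^{\rm sup}=\log\big(1+(C-1)e^{-C/(C-1)}\big),\qquad\mathcal R_*^{\rm un}=\mathbb E\log\sum_{k=0}^Ke^{G_{c_0c_k}-1}.$$

Define $\mathcal E^{\rm sup}=\mathcal R^{\rm sup}-\mathcal R^{\rm sup}_*$ and $\mathcal E^{\rm un}=\max\{\mathcal R^{\rm un}-\mathcal R_*^{\rm un},0\}$.

**Theorem 2.3 (Second-Order Error Bound).** *For balanced classes, all $K\ge1$, $C\ge2$ and $d$, and every encoder, we have $\mathcal E^{\rm sup}\ge0$ and*

$$\sqrt{\mathcal E^{\rm sup}}\le5\sqrt{\mathcal E^{\rm un}}+4\tilde D_{\min}+6\tilde D_{\max}.\tag{4}$$

*Conversely,*

$$\sqrt{\mathcal E^{\rm un}}+\tilde D_{\min}\le15\sqrt{\mathcal E^{\rm sup}}+9\tilde D_{\max}.\tag{5}$$

Thus, for every encoder and up to absolute constants,

$$\mathcal E^{\rm sup}+\tilde D_{\max}^2\ \asymp\ \mathcal E^{\rm un}+\tilde D_{\min}^2+\tilde D_{\max}^2.$$

Since $\Delta,\delta\le2$, each squared term is at most twice the corresponding linear term. It is of smaller order when the distances are uniformly small. Section 5 shows that neither square can be replaced by a higher power.

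### 2.3 Error Analysis

Replacing an augmented image by its original changes the loss twice: once where the image is the anchor, and once where it is a negative. The two effects cannot both be extremal. To exploit this, we measure them against the same background batch.

Let $\mathcal U=\mathbb E\log\sum_{k=0}^Ke^{z_0^\top z_k-1}$ be the InfoNCE risk with the positive logit raised to $1$. For $t\in[0,1]$, use independent coins to define query–key pairs

$$(q_k,m_k)=\begin{cases}(u_k,\mu_{c_k})&\text{with probability }t,\\(z_k,z_k)&\text{with probability }1-t.\end{cases}$$

Note that $\mathbb E[q_k\mid m_k]=m_k$. For deterministic vectors $q,m$, put

$$\Psi_t(q,m)=\mathbb E\log\Big(1+\sum_{k=1}^Ke^{q^\top(m_k-m)}\Big),\qquad\Phi_t(m)=\sum_{i=1}^K\mathbb E\log\Big(e^{q_i^\top m}+\sum_{k=1}^Ke^{q_i^\top m_k}\Big).$$

**Theorem 2.4 (Error Decomposition).**

$$\bar{\mathcal R}^{\rm sup}-\mathcal U=\int_0^1\mathbb E\big[\Psi_t(u,\mu_c)-\Psi_t(z,z)+\Phi_t(\mu_c)-\Phi_t(z)\big]\,dt.$$

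The next theorem bounds the anchor effect and the negative effect. Set $\gamma=e^{-1}\cosh1=0.567\ldots$

**Theorem 2.5 (Bounds of the Inner Terms).** *Fix unit vectors $u\ne z$ and a vector $\mu$ with $\|\mu\|\le1$. Put $r=\|u-z\|$, $v=(u-z)/r$, $y=1+v^\top\mu$ and $\varepsilon=1-v^\top\mathbb Em_1$. Then*

$$\Psi_t(u,\mu)-\Psi_t(z,\mu)\le3r-\tfrac12r^2-\gamma r(y+\varepsilon),\tag{6}$$

$$(u-z)^\top\nabla\Phi_t(\mu)\le e^{-2}r+\gamma r(y+\varepsilon).\tag{7}$$

The last terms of (6) and (7) cancel, which gives a refined form of the upper bound in Theorem 2.1.

**Theorem 2.6 (Refined Error Bound).** *With $r=\|u-z\|$,*

$$\bar{\mathcal R}^{\rm sup}\le\mathcal R^{\rm un}+\mathbb E[1-z^\top\mu_c]+\mathbb E\big[\beta_*r-\tfrac12r^2\big].$$

*Moreover, $\mathbb E[1-z^\top\mu_c]\le D_{\min}+\frac12\mathbb E\delta^2$.*

For Theorem 2.3, we compare both risks with one geometric quantity. For $w\in\{u,z\}$, let $(c',w')$ be an independent copy of $(c,w)$, and set $Y=w^\top w'-G_{cc'}$. Define

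$$V(w)=\mathbb E\|w-\mathbb E[w\mid c]\|^2,\qquad M(w)=\|\mathbb Ew\|^2,\qquad N(w)=\mathbb EY^2,$$

and $\Gamma(w)=\big(V(w)+M(w)+(e-2)N(w)\big)^{1/2}$.

**Theorem 2.7 (Distance to the Simplex).** *For balanced classes:*

(a) $\ \Gamma(u)^2/15\le\mathcal E^{\rm sup}\le\Gamma(u)^2$;

(b) $\ \Gamma(z)^2/25-V(z)\le\mathcal U-\mathcal R_*^{\rm un}\le M(z)+\frac{e^2}2N(z)$;

(c) $\ |\Gamma(u)-\Gamma(z)|\le2\tilde D_{\max}$.

## 3 Discussions on the Error Bounds

The closest result is Theorem 2.1 of Cui et al. (2025). Inequality (2) has the same form, with $\beta_*$ in place of $5$. Their Theorem 2.3 lowers the coefficient to $1$ under the assumption $\mathbb E[z\mid\bar x]=u$. On the sphere this assumption forces $z=u$ almost surely. Our Theorem 2.6 then gives the remainder $D_{\min}+\frac12\mathbb E\delta^2\le D_{\min}+D_{\max}$, so it covers that case too.

Two points in their derivation need care, and we use none of their intermediate results.

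First, their theorem must be read as a bound on $\mathcal R_K^{\rm sup}$. It fails for the $C$-way risk: with a constant encoder, $K=1$ and three balanced classes, the left side is $\log3$ and the right side is at most $\frac32\log2<\log3$. Inequalities (3) and (4) do apply to the $C$-way risk.

Second, the proof of their Theorem 2.6 moves a distance that depends on the index of a negative outside the sum over negatives. With logits multiplied by $\lambda$, the same argument would give the coefficient $5\lambda$, which Theorem 4.1 below rules out for $\lambda\ge16$. At $\lambda=1$ their pair $(1,5)$ is nevertheless valid, by our Theorem 2.1.

We next compare with bounds that use one distribution for training and evaluation. Under conditional independence and balanced classes, Bao et al. (2022) obtain the additive term $\log(C/K)+2\log\cosh1$. Without conditional independence, Wang et al. (2022) and Zhang et al. (2025) pay the intra-class standard deviation and $O(K^{-1/2})$. Wang et al. (2026) bound the sampled-class risk with a remainder called the internal discrepancy, which equals $\mathbb E\|u-\mu_c\|$ when $z=u$. In that case Theorem 2.6 has remainder

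$$\mathbb E\|u-\mu_c\|^2=\mathbb E\,u^\top(u-\mu_c)\le\mathbb E\|u-\mu_c\|.$$

All of these earlier intra-class terms are of first order. In Example 4(b) below they have order $\phi$, whereas (4) gives the true order $\phi^2$ of the $C$-way excess risk for every $K$.

Finally, Awasthi et al. (2022) show that the simplex minimizes InfoNCE for balanced, non-overlapping classes with conditionally independent positives. Wang et al. (2026) show that the sampled-class and full risks have the same minimizers for balanced classes when $d\ge C-1$. Theorem 2.3 is a quantitative counterpart of these statements that applies to all encoders and allows augmentation.

## 4 Impacts of Temperature

In practice all logits are multiplied by an inverse temperature $\lambda$. Make this change in every risk, and keep the distances unchanged. Put

$$\Lambda(\lambda)=\sqrt{\frac{\lambda}{2e}}\;e^{\lambda/4}.$$

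**Theorem 4.1 (Error Bound with Temperature).** *Let $\lambda\ge1$. For every encoder,*

$$\bar{\mathcal R}^{\rm sup}\le\mathcal R^{\rm un}+\lambda D_{\min}+\big(3\lambda+\Lambda(\lambda)\big)D_{\max}.$$

*Conversely, every pair that is valid at inverse temperature $\lambda$ satisfies $\alpha\ge\lambda$ and $\beta\ge\max\{3\lambda,\Lambda(\lambda)\}$.*

The two distances therefore scale very differently. The exponential factor arises because one class can receive a disproportionate softmax weight from the anchors of all other classes. Moving that class slightly then changes all of their losses.

## 5 Verification of Optimality

In each example the classes are balanced, $\mathcal A=\{\mathrm{Id},T\}$ and $\mathrm P_A(T)=1$. There are finitely many images, and all images and views are distinct, so we may prescribe $u$ and $z$ freely. All quantities are continuous in $\mathrm P_A$. Hence a violation of (1) persists if the identity receives a small positive probability.

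Let $b_0,b_1,\dots$ be orthonormal vectors. By the law of large numbers and bounded convergence, as $K\to\infty$ the gap $\bar{\mathcal R}^{\rm sup}-\mathcal R^{\rm un}$ tends to

$$\mathcal G=\lambda\big(1-\mathbb E\|\mu_c\|^2\big)+\mathbb E\log\frac1C\sum_je^{\lambda u^\top\mu_j}-\mathbb E\log\mathbb E\big[e^{\lambda z_0^\top z_1}\mid z_0\big].$$

### 5.1 Optimality of the Coefficients

**Example 1 (spread within classes).** This is a version of the antipodal example of Wang et al. (2026). Let $u=z=\pm b_c$ with a fair sign. Then $D_{\max}=0$, $D_{\min}=1$ and $\mu_c=0$, so

$$\mathcal G=\lambda-\log\big(1+(\cosh\lambda-1)/C\big)\to\lambda\qquad(C\to\infty).$$

Thus $\alpha\ge\lambda$ is necessary.

**Example 2 (outliers hidden by augmentation).** In classes $2,\dots,C$, let $u=z=b_0$. In class 1, let $z=-b_0$ always, and let $u=b_0$ with probability $p$ and $u=-b_0$ otherwise. Then $D_{\min}=0$, $D_{\max}=2p/C$ and $\mu_1=(2p-1)b_0$.

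The first term of $\mathcal G$ is $4\lambda p(1-p)/C$. For an anchor in class 1, the two logarithms differ on average by $2\lambda p+O(1/C)$. For any other anchor, they differ by $\log\frac{C-1+e^{\lambda(2p-2)}}{C-1+e^{-2\lambda}}$. Therefore

$$\lim_{C\to\infty}\frac{\mathcal G}{D_{\max}}=\frac{4\lambda p(1-p)+2\lambda p+e^{-2\lambda}(e^{2\lambda p}-1)}{2p}.$$

Letting $p\to0$ shows that $\beta\ge\lambda(3+e^{-2\lambda})$ is necessary.

**Example 3 (a central class).** For $\lambda\ge1$, put $o=\frac12b_0+(2\lambda)^{-1/2}b_1$, so $\|o\|^2=\frac14+\frac1{2\lambda}<1$. In class $j\ge2$, let $u=z=o+\sqrt{1-\|o\|^2}\,b_j$. In class 1, let $z=b_0$ and $u=u_\phi:=b_0\cos\phi+b_1\sin\phi$. Then $D_{\min}=0$ and $D_{\max}=2\sin(\phi/2)/C$.

The first term of $\mathcal G$ vanishes. An anchor outside class 1 has the normalizing sum $e^\lambda+(C-2)e^{\lambda\|o\|^2}+e^{\lambda o^\top w}$, with $w=u_\phi$ or $w=b_0$. Adding the contribution of the anchors in class 1 gives

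$$\lim_{C\to\infty}C\mathcal G=e^{-\lambda\|o\|^2}\big(e^{\lambda o^\top u_\phi}-e^{\lambda/2}\big)+\lambda o^\top(u_\phi-b_0).$$

Dividing by $2\sin(\phi/2)$ and letting $\phi\downarrow0$ shows that $\beta\ge\Lambda(\lambda)+\sqrt{\lambda/2}$ is necessary.

The quantity $\mathcal R^{\rm sup}-\mathcal R^{\rm un}-\log(C/K)$ also tends to $\mathcal G$. Hence the coefficients of both distances in (3) are optimal as well.

### 5.2 Optimality of the Order

**Example 4.** Let $\lambda=1$, and let $s_1,\dots,s_C$ have Gram matrix $G$ and be orthogonal to $b_0$. Put $u=s_c\cos\phi\pm b_0\sin\phi$ with a fair sign and small $\phi>0$. Theorem 2.7(a) gives $\mathcal E^{\rm sup}\ge V(u)/15=\sin^2\phi/15$.

(a) If $z=s_c$, then $\mathcal E^{\rm un}=\tilde D_{\min}=0$ and $\tilde D_{\max}\le\phi$.

(b) If $z=u$, then $\tilde D_{\max}=0$ and $\tilde D_{\min}=\sqrt2\sin\phi$. Also $\mathcal R^{\rm un}=\mathcal U$, $M(z)=0$ and $|Y|\le2\sin^2\phi$. Theorem 2.7(b) gives $\mathcal E^{\rm un}\le2e^2\phi^4$.

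Letting $\phi\to0$ shows that neither distance in (4) can be raised to a power greater than one, whatever the constants.

## 6 Conclusion

The optimal coefficients in the augmentation-aware bound are $1$ and $3+e^{-2}$. For balanced classes, the full excess risk obeys a two-sided bound that is quadratic in the distances. At low temperature, the optimal weight of the same-image distance grows exponentially.

The coefficients of Theorem 2.1 are optimal uniformly in $K$ and $C$, and smaller ones may suffice when these are fixed. Theorem 2.3 is proved at unit temperature, and its numerical constants are not optimized.

## A Related Works

**Theory of contrastive learning.** The passage from negatives to class means by Jensen's inequality, and the collision decomposition in (2), go back to Arora et al. (2019). Nozawa and Sato (2021) carry them over to augmented pairs. HaoChen et al. (2021) and Huang et al. (2023) bound classification error through, respectively, an augmentation graph and a concentration condition on augmented data. Saunshi et al. (2022) show that a small contrastive loss alone does not guarantee transfer. Our reference configuration is the neural-collapse simplex of Papyan et al. (2020). Nguyen et al. (2026) study the different optimal geometry of imbalanced classes.

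**Tools.** Theorem 2.4 uses the differentiation argument behind the Margulis–Russo formula (Russo, 1981). Lemma B.2 starts from the chord bound of Hoeffding (1963). Lemma B.3 is a Schur test for the exponential kernel. Each is derived below in the form needed.

## B Proofs

We repeatedly use the following fact. For $S\ge0$ and $s\le s'$,

$$0\le\log(1+Se^{-s})-\log(1+Se^{-s'})\le s'-s.\tag{8}$$

Since $1-z^\top z^+=\frac12\|z-z^+\|^2\le\frac12\delta^2$, it gives

$$\mathcal U\le\mathcal R^{\rm un}\le\mathcal U+\tfrac12\tilde D_{\max}^2.\tag{9}$$

### B.1 Proof of the Error Decomposition

*Proof of Theorem 2.4.* Give each index $j\in\{0,\dots,K\}$ a coin with its own bias $t_j$, and let

$$H(t_0,\dots,t_K)=\mathbb E\Big[\log\sum_{k=0}^Ke^{q_0^\top m_k}-q_0^\top m_0\Big].$$

Then $H(0,\dots,0)=\mathcal U$ and $H(1,\dots,1)=\bar{\mathcal R}^{\rm sup}$. The function $H$ is affine in each $t_j$, so $\partial_jH$ is the expected effect of switching coin $j$.

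At $(t,\dots,t)$, we have $\partial_0H=\mathbb E[\Psi_t(u,\mu_c)-\Psi_t(z,z)]$. For $j\ge1$, only the key of pair $j$ enters $H$. The other $K$ pairs are i.i.d., and we may renumber them $1,\dots,K$ so that the anchor has number $j$. Hence $\partial_jH$ is the $j$-th summand of $\mathbb E[\Phi_t(\mu_c)-\Phi_t(z)]$. Sum over $j$ and integrate over $t$. ∎

### B.2 Proof of the Optimal Error Bound

**Lemma B.1.** *Let $X$ be a random vector in the unit ball, and let $\psi(\xi)=\log\mathbb Ee^{\xi^\top X}$. For $u,z,r,v$ as in Theorem 2.5,*

$$\psi(u)-\psi(z)\le2r-\tfrac12r^2-\gamma r(1-v^\top\mathbb EX).$$

*Proof.* Write $\mathbb E_\xi$ for expectation under the law tilted by $e^{\xi^\top X}$, and $\Sigma_\xi=\nabla^2\psi(\xi)$ for the covariance under that law. Put

$$\eta(\xi)=1-v^\top\nabla\psi(\xi)=\mathbb E_\xi[1-v^\top X]\in[0,2].$$

Then $\operatorname{tr}\Sigma_\xi\le\mathbb E_\xi\|X-v\|^2\le2\eta(\xi)$. The eigenvalues of $\frac12(v\xi^\top+\xi v^\top)$ are at most $\frac12(\|\xi\|+v^\top\xi)$, which is nonnegative. Therefore

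$$\frac{d}{ds}\eta(s\xi)=-v^\top\Sigma_{s\xi}\,\xi\ge-(\|\xi\|+v^\top\xi)\,\eta(s\xi),$$

and so $\eta(\xi)\ge\eta(0)e^{-\|\xi\|-v^\top\xi}$.

Parametrize the segment from $z$ to $u$ by $\xi_s=\frac12(u+z)+sv$, for $|s|\le r/2$. Since $u+z\perp v$, we have $v^\top\xi_s=s$ and $\|\xi_s\|^2=1-r^2/4+s^2\le1$.

The even function $e^{-\|\xi_s\|}\cosh s$ has logarithmic derivative $\tanh s-s/\|\xi_s\|\le0$ for $s>0$. It is thus smallest at the endpoints, and

$$\int_{-r/2}^{r/2}\eta(\xi_s)\,ds\ge\eta(0)\int_{-r/2}^{r/2}e^{-\|\xi_s\|}\cosh s\,ds\ge r\eta(0)e^{-1}\cosh(r/2).$$

By convexity, $\cosh(r/2)\ge\cosh1-(1-r/2)\sinh1$. Also $\eta(0)e^{-1}\sinh1\le1$. The integral is therefore at least $\gamma r\eta(0)-r(1-r/2)$. The claim follows from $\psi(u)-\psi(z)=r-\int\eta(\xi_s)\,ds$. ∎

**Lemma B.2.** *Let $X$ be a random vector in the unit ball with mean $m$. Let $\|v\|=1$ and $\|\mu\|\le1$, and put $\zeta=(1+v^\top\mu)+(1-v^\top m)$. Then*

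$$\mathbb Ee^{X^\top(v+\mu-m)}\le e^{-1}+\zeta\cosh1.$$

*Proof.* Put $\xi=v+\mu-m$, $n=\|\xi\|$ and $\sigma=\min\{2\zeta-1,4\}$. We have $\|v+\mu\|^2\le2(1+v^\top\mu)\le4$ and $\|m\|^2\ge\max\{2v^\top m-1,0\}$. Hence

$$2m^\top\xi=\|v+\mu\|^2-\|m\|^2-n^2\le\sigma-n^2.$$

Bounding the exponential by its chord on $[-n,n]$ gives

$$\mathbb Ee^{X^\top\xi}\le Q(n):=\cosh n+\frac{\sigma-n^2}2\,\frac{\sinh n}n=\sum_{k\ge0}\frac{n^{2k}}{(2k)!}\Big(1-k+\frac\sigma{4k+2}\Big),$$

where $\sinh n/n$ is read as $1$ at $n=0$.

*Case $\zeta\le\frac12$.* Here $\sigma=2\zeta-1\le0$, so the series shows that $Q$ is nonincreasing on $[0,\infty)$. Moreover $n\ge-v^\top\xi=1-\zeta=:n_0$. With $g(s)=\cosh s-s\sinh s$, we obtain

$$Q(n)\le Q(n_0)=g(n_0)+\frac{\zeta^2}2\,\frac{\sinh n_0}{n_0}.$$

Now $g(1)=e^{-1}$, $g'(1)=-\cosh1$, and $g''\le-\cosh n_0$ on $[n_0,1]$. Thus

$$g(n_0)\le e^{-1}+\zeta\cosh1-\tfrac12\zeta^2\cosh n_0.$$

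The claim follows because $\sinh n_0\le n_0\cosh n_0$.

*Case $\zeta>\frac12$.* Here $0<\sigma\le4$. Drop the nonpositive terms with $k\ge3$, and then maximize over $n$:

$$Q(n)\le1+\frac\sigma2+\frac{\sigma n^2}{12}-\frac{n^4}{40}\le1+\frac\sigma2+\frac{5\sigma^2}{72}\le1+\frac{7\sigma}9.$$

On the other hand, $\zeta\ge(1+\sigma)/2$ gives $e^{-1}+\zeta\cosh1\ge1.13+0.77\sigma$. This exceeds $1+7\sigma/9$ on $[0,4]$. ∎

*Proof of Theorem 2.5.* Condition on the keys $m_1,\dots,m_K$, and apply Lemma B.1 with $X$ uniform on the list $\mu,m_1,\dots,m_K$. For this choice,

$$\Psi_t(u,\mu)-\Psi_t(z,\mu)=r(1-y)+\mathbb E[\psi(u)-\psi(z)].$$

Averaged over the keys, the quantity $1-v^\top\mathbb EX$ equals

$$\frac{2-y+K\varepsilon}{K+1}\ge\varepsilon-\frac y2,$$

because $\varepsilon\le2$, $y\ge0$ and $K\ge1$. The left side of (6) is therefore at most

$$3r-\tfrac12r^2-r\big[(1-\gamma/2)y+\gamma\varepsilon\big].$$

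Since $\gamma<2/3$, this proves (6).

For (7), put $\hat m=K^{-1}\sum_{k=1}^Km_k$. Use $s\le e^{s-1}$ and $\sum_ke^{q_i^\top m_k}\ge Ke^{q_i^\top\hat m}$ to get

$$v^\top\nabla\Phi_t(\mu)=\sum_{i=1}^K\mathbb E\frac{(v^\top q_i)\,e^{q_i^\top\mu}}{e^{q_i^\top\mu}+\sum_ke^{q_i^\top m_k}}\le\frac1{eK}\sum_{i=1}^K\mathbb Ee^{q_i^\top(v+\mu-\hat m)}.$$

Let $I$ be an independent uniform index in $[K]$. The pairs are independent and $\mathbb E[q_i\mid m_i]=m_i$, so $q_I$ has conditional mean $\hat m$ given the keys. Apply Lemma B.2 conditionally to $X=q_I$ and average. The right side is at most $e^{-2}+\gamma(y+\varepsilon)$. Multiplying by $r$ proves (7). ∎

*Proof of Theorem 2.6.* By (8), $\Psi_t(z,\mu_c)-\Psi_t(z,z)\le1-z^\top\mu_c$. The function $\Phi_t$ is convex and $\mathbb E[u\mid c]=\mu_c$, so

$$\mathbb E[\Phi_t(\mu_c)-\Phi_t(z)]\le\mathbb E[(\mu_c-z)^\top\nabla\Phi_t(\mu_c)]=\mathbb E[(u-z)^\top\nabla\Phi_t(\mu_c)].$$

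Add (6) and (7), whose left sides vanish when $u=z$. The integrand in Theorem 2.4 is then at most $\mathbb E[1-z^\top\mu_c+\beta_*r-\frac12r^2]$. Together with (9), this proves the first claim.

For the second claim, let $u'=f(\bar x')$, and let $s=f(a'(\bar x'))$ for any $a'\in\mathcal A$. Since $\mathrm{Id}\in\mathcal A$,

$$1-z^\top u'=\tfrac12\|s-u'\|^2+(s-z)^\top u'\le\tfrac12\delta(\bar x')^2+\|s-z\|.$$

Take the infimum over $a'$ and then the expectation. ∎

*Proof of Theorem 2.1.* The function $\beta_*r-\frac12r^2$ increases on $[0,2]$, and $r\le\delta(\bar x)\le2$. The remainder in Theorem 2.6 is therefore at most

$$D_{\min}+\tfrac12\mathbb E\delta^2+\mathbb E\big[\beta_*\delta-\tfrac12\delta^2\big]=D_{\min}+\beta_*D_{\max}.$$

Necessity follows from Examples 1 and 2 with $\lambda=1$. ∎

*Proof of Corollary 2.2.* The loss defining $\bar{\mathcal R}^{\rm sup}$ is at least $\log(1+\mathrm{Col})$. Using this on the event $\mathrm{Col}\neq0$ gives

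$$\bar{\mathcal R}^{\rm sup}\ge(1-\tau_K)\mathcal R_K^{\rm sup}+\mathbb E\log(1+\mathrm{Col}),$$

and (2) follows.

For (3), condition on $(c_0,u_0)$ and draw one more class $c_{K+1}$. Put $W_k=e^{u_0^\top\mu_{c_k}}\in[e^{-1},e]$, $S=\sum_{k=0}^KW_k$ and $S'=\sum_{k=1}^{K+1}W_k$. Then $S'/S\le(K+e^2)/(K+1)$, and $\mathbb E[W_{K+1}/S']=1/(K+1)$ by symmetry. Hence

$$\pi_{\min}\,\mathbb E\frac{\sum_je^{u_0^\top\mu_j}}{S}\le\mathbb E\frac{W_{K+1}}S\le\frac{K+e^2}{(K+1)^2}.$$

Since $\mathcal R^{\rm sup}-\bar{\mathcal R}^{\rm sup}=\mathbb E\log\big(\sum_je^{u_0^\top\mu_j}/S\big)$, Jensen's inequality and Theorem 2.1 give (3). ∎

### B.3 Proof of the Second-Order Bound

Let $L(x)=\log\sum_{j=1}^ne^{x_j}$, and let $\operatorname{var}(h)$ be the variance of the coordinates of $h$ under uniform weights.

**Lemma B.3a (Taylor bounds).** *If $x,x+h\in[-1,1]^n$ and $p=\nabla L(x)$, then*

$$\frac{n\operatorname{var}(h)}{2(1+(n-1)e^2)}\le L(x+h)-L(x)-p^\top h\le\frac{e^2}2\operatorname{var}(h).\tag{10}$$

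*Proof.* With $p(t)=\nabla L(x+th)$, the middle expression equals

$$\int_0^1(1-t)\min_b\sum_jp_j(t)(h_j-b)^2\,dt.$$

Every $p_j(t)$ lies between $1/(1+(n-1)e^2)$ and $e^2/n$. ∎

*Proof of Theorem 2.7.* The rows of $G$ sum to zero, and $V=1-\mathbb E\|\mathbb E[w\mid c]\|^2$. Therefore

$$\mathbb EY=M,\qquad\mathbb E[Y\mid c=c']=-V,\qquad\mathbb E\big(\mathbb E[Y\mid c,w]\big)^2=\mathbb E(w^\top\mathbb Ew)^2\le M.\tag{11}$$

*(a), upper bound.* Take $w=u$ and put $g=-1/(C-1)$. Jensen's inequality, applied twice, gives

$$\mathcal R^{\rm sup}=\mathbb E\log\sum_je^{u^\top\mu_j}-1+V\le\log\big(C\,\mathbb Ee^{G_{cc'}+Y}\big)-1+V.$$

Also $\mathcal R_*^{\rm sup}=\log(C\,\mathbb Ee^{G_{cc'}})-1$. We claim that

$$e^{G_{cc'}+Y}-e^{G_{cc'}}\le e^gY+(e-2)Y^2.$$

If $c\ne c'$, then $g\le0$ and $g+Y\le1$, so the Taylor remainder is at most $Y^2\int_0^1(1-s)e^s\,ds=(e-2)Y^2$. If $c=c'$, then $Y\in[-2,0]$ and $e(e^Y-1)\le Y\le e^gY$. The first of these two inequalities follows from convexity and its two endpoint cases.

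Take expectations in the claim, and use $\mathbb Ee^{G_{cc'}}\ge1$ and $\log(1+s)\le s$. This gives $\mathcal E^{\rm sup}\le V+M+(e-2)N$.

*(a), lower bound.* Apply (10) with $n=C$, $x_j=G_{cj}$ and $h_j=u^\top\mu_j-x_j$. Then

$$\mathcal E^{\rm sup}=V+\mathbb E[L(x+h)-L(x)].$$

The weights $p_j$ with $j\ne c$ share a deterministic value $\theta/C$, where $\theta\ge e^{-2}$. By (11), $\mathbb Ep^\top h=\theta M-(1-\theta)V$. Furthermore,

$$N=\mathbb Eh_{c'}^2+\mathbb E\big(u^\top(u'-\mu_{c'})\big)^2\le\mathbb Eh_{c'}^2+V,$$

so (11) gives $\mathbb E\operatorname{var}(h)\ge N-V-M$. The lower coefficient in (10) is at least $e^{-2}/2$. Hence

$$\mathcal E^{\rm sup}\ge e^{-2}(V+M)+\tfrac12e^{-2}(N-V-M)=\frac{V+M+N}{2e^2}\ge\frac{\Gamma(u)^2}{15}.$$

*(b).* Take $w=z$. Apply (10) with $n=K+1$, $x_k=G_{c_0c_k}$ and $h_k=z_0^\top z_k-x_k$, for $0\le k\le K$. Then $h_0=0$ and $\mathcal U-\mathcal R_*^{\rm un}=\mathbb E[L(x+h)-L(x)]$.

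The weights $p$ depend only on the labels. By symmetry, $K\,\mathbb E[p_1\mid c_0,c_1]$ takes one value $\theta_1$ when $c_0=c_1$ and one value $\theta_0$ otherwise. Put $\omega=K/(1+Ke^2)\ge1/(1+e^2)$. The lower bound on the weights and the monotonicity of $p_1$ in $x_1$ give $\omega\le\theta_0\le\theta_1$. Also

$$\theta_0+\frac{\theta_1-\theta_0}C=K\,\mathbb Ep_1\le1.$$

By (11), $\mathbb Ep^\top h=\theta_0M-(\theta_1-\theta_0)V/C$, and therefore

$$\omega M-(1-\omega)V\le\mathbb Ep^\top h\le M.$$

Next, $\operatorname{var}(h)=(K+1)^{-2}\sum_{i<j}(h_i-h_j)^2$. We have $\mathbb E(h_0-h_j)^2=N$ for $j\ge1$. For $1\le i<j$, the variables $h_i,h_j$ are independent given $(c_0,z_0)$, so (11) gives $\mathbb E(h_i-h_j)^2\ge2(N-M)$. Together with $\operatorname{var}(h)\le(K+1)^{-1}\sum_kh_k^2$, this yields

$$\frac{K\big(KN-(K-1)M\big)}{(K+1)^2}\le\mathbb E\operatorname{var}(h)\le N.$$

The upper bound in (b) now follows from (10). For the lower bound,

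$$\mathcal U-\mathcal R_*^{\rm un}+V\ge\omega\Big(V+M+\frac{KN-(K-1)M}{2(K+1)}\Big)\ge\omega\Big(V+\frac M2+\frac N4\Big)\ge\frac{\Gamma(z)^2}{4(e-2)(1+e^2)}.$$

The last denominator is less than $25$.

*(c).* The quantity $\Gamma(w)$ is the Hilbert norm of the triple $\big(w-\mathbb E[w\mid c],\ \mathbb Ew,\ \sqrt{e-2}\,Y\big)$. Compare the triples for $u$ and $z$. The first two components contribute at most $\mathbb E\|u-z\|^2$ to the squared distance. The third contributes at most $4(e-2)\mathbb E\|u-z\|^2$, because $|u^\top u'-z^\top z'|\le\|u-z\|+\|u'-z'\|$. Finally, $1+4(e-2)<4$ and $\|u-z\|\le\delta$. ∎

*Proof of Theorem 2.3.* Let $\tilde z$ be the feature of an independent augmentation of the same-class image $\bar x'$. Then $\mathbb E\|z-\tilde z\|^2=2V(z)$ and $\Delta\le\|z-\tilde z\|\le\Delta+\delta(\bar x')$. Hence

$$\tilde D_{\min}\le\sqrt{2V(z)}\le\tilde D_{\min}+\tilde D_{\max}.\tag{12}$$

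By Theorem 2.7 and (9),

$$\sqrt{\mathcal E^{\rm sup}}\le\Gamma(z)+2\tilde D_{\max}\le5\sqrt{\mathcal E^{\rm un}}+5\sqrt{V(z)}+2\tilde D_{\max}.$$

Since $5/\sqrt2<4$, inequality (12) gives (4).

In the other direction, Theorem 2.7(b) and (9) give $\mathcal E^{\rm un}\le6\Gamma(z)^2+\frac12\tilde D_{\max}^2$, and (12) gives $\tilde D_{\min}\le\sqrt2\,\Gamma(z)$. Using parts (a) and (c),

$$\sqrt{\mathcal E^{\rm un}}+\tilde D_{\min}\le(\sqrt6+\sqrt2)\big(\sqrt{15\,\mathcal E^{\rm sup}}+2\tilde D_{\max}\big)+\tilde D_{\max}/\sqrt2.$$

Since $\sqrt6+\sqrt2<\sqrt{15}$, this proves (5). ∎

### B.4 Proof of the Bound with Temperature

**Lemma B.3 (Schur test).** *Let $w_1,\dots,w_K\in\mathbb R^d$ and $Z_i=\sum_{j=1}^Ke^{\lambda w_i^\top w_j}$. For every $\xi\in\mathbb R^d$,*

$$\sum_{i=1}^K\frac{e^{\lambda w_i^\top\xi}}{Z_i}\le e^{\lambda\|\xi\|^2/4}.$$

*Proof.* The kernel $\kappa(x,x')=e^{\lambda x^\top x'}$ is positive semidefinite. Put $\nu_i=\kappa(w_i,\xi/2)/Z_i$. The left side equals

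$$S=\sum_i\nu_i\kappa(w_i,\xi/2)=\sum_i\nu_i^2Z_i.$$

By Cauchy–Schwarz for $\kappa$, followed by $\nu_i\nu_j\le\frac12(\nu_i^2+\nu_j^2)$,

$$S^2\le\kappa(\xi/2,\xi/2)\sum_{i,j}\nu_i\nu_j\kappa(w_i,w_j)\le e^{\lambda\|\xi\|^2/4}S.\qquad∎$$

**Lemma B.4.** *On unit vectors, the function $F(w_0,\dots,w_K)=\sum_{i=0}^K\log\sum_{j=0}^Ke^{\lambda w_i^\top w_j}$ is $(\lambda+\Lambda(\lambda))$-Lipschitz in each argument.*

*Proof.* By symmetry, it suffices to bound the increase when $w_0$ changes from $z$ to $u\ne z$. Put $r=\|u-z\|$, $v=(u-z)/r$ and $o=(u+z)/2$. The term $i=0$ increases by at most $\lambda r$.

Let $\omega=\lambda r/2$ and $s_i=w_i^\top v$. With $Z_i$ as in Lemma B.3, the term $i\ge1$ increases by at most

$$\frac{(e^{\lambda w_i^\top u}-e^{\lambda w_i^\top z})_+}{Z_i}=\frac{e^{\lambda w_i^\top o}\,(2\sinh\omega s_i)_+}{Z_i}.$$

Set $\theta=\sqrt{\omega^2+2\lambda}$. For every real $s$,

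$$2e^{-\theta s}\sinh\omega s=\int_{\theta-\omega}^{\theta+\omega}se^{-ts}\,dt\le\int_{\theta-\omega}^{\theta+\omega}\frac{dt}{et}\le\frac{2\omega}{e\sqrt{\theta^2-\omega^2}}=\frac re\sqrt{\frac\lambda2},$$

where the second inequality is Cauchy–Schwarz.

The vector $\xi=o+(\theta/\lambda)v$ satisfies $\|\xi\|^2=1+2/\lambda$. By Lemma B.3, the total increase over $i\ge1$ is at most

$$\frac re\sqrt{\frac\lambda2}\,\sum_{i=1}^K\frac{e^{\lambda w_i^\top\xi}}{Z_i}\le\frac re\sqrt{\frac\lambda2}\;e^{\lambda/4+1/2}=\Lambda(\lambda)\,r.\qquad∎$$

*Proof of Theorem 4.1.* For $w\in\{u,z\}$, put

$$\mathcal U_\lambda(w)=\mathbb E\log\sum_{k=0}^Ke^{\lambda(w_0^\top w_k-1)}=\frac{\mathbb EF(w_0,\dots,w_K)}{K+1}-\lambda.$$

By (8), $\mathcal U_\lambda(z)\le\mathcal R^{\rm un}$. By (8) and Jensen's inequality in the negatives, conditionally on their classes,

$$\bar{\mathcal R}^{\rm sup}\le\mathcal U_\lambda(u)+\lambda\,\mathbb E[1-u^\top\mu_c].$$

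The triangle inequality gives

$$\mathbb E[1-u^\top\mu_c]\le\mathbb E\|u-f(\bar x')\|\le D_{\min}+2D_{\max}.$$

Changing the $K+1$ arguments of $F$ one at a time, Lemma B.4 gives

$$\mathcal U_\lambda(u)-\mathcal U_\lambda(z)\le(\lambda+\Lambda(\lambda))\,\mathbb E\|u-z\|\le(\lambda+\Lambda(\lambda))D_{\max}.$$

Combining these inequalities proves the upper bound. The necessary conditions follow from Examples 1–3. ∎
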